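# Allocating Review Slots without Money: A Tight 8/9 Bound for Authors with Many Papers

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference that cannot review every submission would like to spend its review slots on the papers most likely to be accepted. Only the authors know which these are. Srinivasan and Morgenstern (2021) proposed to find out by auctioning the slots for credits. We determine how well any such scheme can do when authors have many papers.

In our model, each of $K$ authors has $n$ papers, privately knows their acceptance probabilities, and wants as many publications as possible. Review outcomes are independent and reviewers are not strategic. We give a mechanism that uses no money and no prior, asks each author only to rank her papers, and makes the true ranking a dominant strategy. Its expected number of publications is at least $8/9$ of the full-information optimum, less $O(Kn^{2/3}\log^{1/3}n)$. No mechanism with bounded transfers guarantees a larger constant for all values of publication, even if it knows the prior and selects its equilibrium.

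If review has a known, positive false-acceptance rate and only sound papers count, the tight constant is $3/4$. The constant $8/9$ is also tight, with approximate incentives, when each author's papers arrive i.i.d. over $n$ conferences that share one review budget.

## 1 Introduction

When submissions outnumber the available reviews, some papers must be turned away unread. Authors have useful information about which ones, but each author gains from having her own papers reviewed. Srinivasan and Morgenstern (2021) address this with a VCG auction for review slots, paid in credits earned by reviewing. They hope that the auction will send stronger papers to review and replace desk rejection, but they give no guarantee on the papers it selects.

We ask for the best guarantee that any submission mechanism can give. The benchmark is a conference that knows every acceptance probability and reviews the most promising papers. For authors with many papers and no transfers, the answer is $8/9$ of this benchmark. The following process attains it.

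1. **Ranking.** Each author orders her own papers.
2. **Pilot.** A small random sample of each author's papers is reviewed.
3. **Quotas.** The pilot results give each author a quota of *acceptances* at each notional price of a slot. Nobody pays this price.
4. **Allocation.** The price falls and the quotas grow. An author who is below her quota has her next paper reviewed. This continues until the slots run out.
5. **Decisions.** Every paper that is reviewed and accepted is published.

Section 2 describes the obstacles, Section 3 gives the mechanism and its limits, Section 4 covers related work, and Section 5 discusses the assumptions. Further results and all proofs are in the appendices.

**Main Contributions.** The results assume independent review outcomes, non-strategic reviewers, and authors who value their number of publications. The constants are asymptotic in the number of papers per author.

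1. We give a prior-free, money-free mechanism in which truthful ranking is exactly dominant and which achieves $8/9$ of the optimum (Theorem 1).
2. We show that no mechanism does better in any Bayesian equilibrium, if its transfers are bounded and publication may be valued arbitrarily highly (Theorem 2). Bids, credits and further rounds of communication therefore add nothing to rankings in the worst case.
3. We obtain the tight constant $3/4$ for publishing sound papers under a known false-acceptance rate (Theorem 3). We also extend $8/9$, with approximate incentives, to i.i.d. arrivals under a shared review budget (Theorem 4).

## 2 Background

### 2.1 Goals for a Submission Mechanism

**G1 Selection.** Slots should go to the papers most likely to be accepted, both within an author's list and across authors.

**G2 Simple incentives.** An author should not need to predict what other authors will do.

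**G3 No prior.** The conference should not need to decide in advance who writes good papers.

### 2.2 Obstacles

**O1 Bids mix quality with eagerness.** An author who values a publication at $v$ bids $v\eta$ in a VCG auction for a paper with acceptance probability $\eta$. With a large enough $v$, nearly hopeless papers outbid sure ones. The auction maximizes author welfare, but it guarantees no positive fraction of our benchmark.

**O2 Equal budgets do not compare authors.** A cap makes each author choose her best papers. It does not move slots towards authors who have more good papers.

**O3 Authors can hide what they know.** Review outcomes reveal who writes good papers, but only in part. Let $p$ be small. A *steady* author has $n$ papers with acceptance probability $2p$. An *uneven* author has about $pn$ sure papers, and the rest have probability $p$. If the uneven author ignores which are which, her outcomes look like the steady author's. She must therefore be given at least as many publications.

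Suppose the two kinds are equally common and there are $n/2$ slots per author. Full information yields about $3pn/2$ publications per author. Under the constraint just described, the best possible is about $4pn/3$. The ratio is $8/9$. Our main result is that no population of authors is worse than this one.

## 3 A Mechanism for Allocating Review Slots

**Summary.** Three features work together. The random pilot shows how good an author's whole list is, including papers that will never get a slot. Her quota can only rise when her pilot results improve, so she gains nothing by hiding information. The quota is filled from the top of her list, so it uses as few slots as possible.

### 3.1 Setup

**Notation.** There are $K$ authors and $P$ review slots. Each author has $n\ge2$ papers; shorter lists are padded with papers of probability zero. Author $k$ privately knows the acceptance probabilities $\eta_{k,1},\dots,\eta_{k,n}\in[0,1]$ of her papers.

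**Assumption 1 (Independent Reviews).** Given these probabilities, the review outcomes $\delta_{k,i}\sim\mathrm{Bernoulli}(\eta_{k,i})$ are independent. Nobody observes $\delta_{k,i}$ until that paper is reviewed.

Let $\mathrm{OPT}$ be the sum of the $P$ largest probabilities. The *yield curve* $R_k(z)$ is the sum of author $k$'s $z$ largest probabilities, interpolated linearly on $[0,n]$. It is concave, nondecreasing and 1-Lipschitz, with $R_k(0)=0$. Her *surplus* at price $\tau\ge0$ is

$$S_k(\tau)=\max_{0\le z\le n}\big(R_k(z)-\tau z\big)=\sum_i(\eta_{k,i}-\tau)^+ .$$

Since $\eta\le(\eta-\tau)^++\tau$, every $\tau\ge0$ satisfies

$$\mathrm{OPT}\le\sum_kS_k(\tau)+\tau P.\tag{1}$$

**Mechanism Design Background.** A *mechanism* may randomize and exchange any messages with the authors. It reviews at most $P$ papers, adaptively and each at most once. It learns about papers only through messages and review outcomes, and it publishes only papers that were reviewed and accepted.

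A mechanism may also charge author $k$ an amount $c_k$, in money, credits or reviewing work. Its transfers are *bounded by $B$* if $|c_k|\le B$ always.

**Utility Function.** As in Srinivasan and Morgenstern (2021), author $k$ has a value $v_k>0$ per publication, and

$$U_k=v_k\cdot(\text{number of her papers published})-c_k .$$

**Definition 1 (Approximate Equilibrium).** Given a prior over the authors' information, a strategy profile is a *$\xi$-equilibrium* if no author $k$ can raise her expected utility by more than $\xi v_k$ by changing her strategy. A Bayesian Nash equilibrium has $\xi=0$.

### 3.2 Phase I: Pilot Reviews

Set

$$h=\big\lceil(n^2\ln n)^{1/3}\big\rceil,\qquad w=n/h .$$

Then $2\le h\le n$ and $w\le h$. We assume $Kh<P<Kn$. If $P\ge Kn$, every paper is reviewed. If $P\le Kh$, we review $P$ random papers, and our guarantees hold trivially.

The pilot reviews a uniformly random set of $h$ papers from each author. Her other $n-h$ papers are her *main* papers. Both sets inherit her reported order. Let $H_k(j)$ count the acceptances among her first $j$ pilot papers. Let $G_k(j)$ count the papers with $\delta=1$ among her first $j$ main papers.

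**Lemma 1 (Pilot Accuracy).** *Suppose author $k$ ranks truthfully. With probability at least $1-6/n$, all of the following hold:*

- $|wH_k(j)-R_k(wj)|\le3h$ *for* $0\le j\le h$;
- $G_k(j)\ge R_k(j)-2h$ *for* $0\le j\le n-h$;
- $G_k(n-h)\ge R_k(n)-2h$.

We call the author *typical* when these inequalities hold.

### 3.3 Phase II: Quotas and Allocation

#### 3.3.1 Quotas

Consider a batch of $z$ papers with yield $y$ and notional cost $b=\tau z$. It earns the quota

$$q(y,b)=\begin{cases}\left(\dfrac1y+\dfrac1{8(y-b)}\right)^{-1}&\text{if }y>b,\\[2mm]0&\text{otherwise.}\end{cases}$$

For $b\ge0$, this function is continuous, nonincreasing in $b$, and at most $8y^+/9$. It is nondecreasing and 8-Lipschitz in $y$, because its derivative is $8(y^2+8\sigma^2)/(y+8\sigma)^2$ when $\sigma=y-b>0$.

An author with curve $R$ receives the quota of her best batch. The quota, and the number of slots needed to fill it, are

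$$Q(\tau)=\max_{0\le z\le n}q\big(R(z),\tau z\big),\qquad X(\tau)=\min\{x:R(x)\ge Q(\tau)\}.\tag{2}$$

A higher curve always earns at least as large a quota. As a result, an author may receive fewer slots than efficiency requires, or more. The next lemma bounds both losses.

**Lemma 2 (Quota Inequality).** *Let $R$ be continuous, concave and nondecreasing on $[0,n]$, with $R(0)=0$, and let $S(\tau)=\max_z(R(z)-\tau z)$. For every $\tau\ge0$,*

$$Q(\tau)\ \ge\ \tfrac89\big(S(\tau)+\tau X(\tau)\big).$$

Summing this over authors at a price that exhausts the slots gives $8/9$ of the right side of (1).

#### 3.3.2 The Mechanism

The mechanism estimates each quota from the pilot and subtracts a safety margin:

$$\widehat Q_k(\tau)=\max_{0\le j\le h}q\big(wH_k(j),\tau wj\big)-26h .$$

An author with $a$ main papers accepted so far has the *index*

$$I_k(a)=\sup\{\tau>0:\widehat Q_k(\tau)\ge a+1\},$$

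which is zero if the set is empty. This is the highest price at which her quota covers one more acceptance. It lies in $[0,1]$, is nonincreasing in $a$, and is nondecreasing in $H_k$.

> **Mechanism 1**
>
> 1. Collect a ranking from each author.
> 2. Review $h$ uniformly random papers of each author, and compute the functions $I_k$. Set every $a_k=0$.
> 3. Repeat $P'=P-Kh$ times. Among authors with an unreviewed paper, choose the one with the largest $I_k(a_k)$, breaking ties towards smaller $k$. Review her highest-ranked unreviewed paper. If it is accepted, increase $a_k$ by one.
> 4. Publish every accepted paper.

#### 3.3.3 Equilibria

Better results can make an author use either more slots or fewer, so they can move the final price in either direction. They never reduce her publications.

**Lemma 3 (Monotonicity).** *Fix $(H_\ell,G_\ell)$ for all $\ell\ne k$. The number of publications of author $k$ is nondecreasing in $(H_k,G_k)$, ordered pointwise.*

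**Theorem 1 (Truthfulness and Yield).** *Under Assumption 1, Mechanism 1 has the following properties for all acceptance probabilities.*

*(a) Whatever the others report, an author's number of publications under her true ranking first-order stochastically dominates her number under any other ranking. This remains true if she may also withhold papers or replace them by worse ones.*

*(b) When all authors rank truthfully, the expected number of publications is at least*

$$\tfrac89\,\mathrm{OPT}-66Kh .$$

Since $h=o(n)$, the additive term is negligible whenever $\mathrm{OPT}$ is a fixed fraction of the $Kn$ submissions. The constant cannot be raised.

**Theorem 2 (Optimality).** *For every $\gamma>0$ there are $p>0$ and an even $K$ with the following property. For every $n$, with $P=Kn/2$, there is a prior, i.i.d. across authors, with $\mathbb E[\mathrm{OPT}]\ge pKn$. Under this prior, let all authors have value $v$. Then every $\xi$-equilibrium of every mechanism with transfers bounded by $B$ satisfies*

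$$\mathbb E[\text{publications}]\le\big(\tfrac89+\gamma\big)\,\mathbb E[\mathrm{OPT}]+\tfrac K3\big(\xi+B/v\big).$$

*The mechanism may depend on the prior.*

The last term is negligible when $\xi+B/v=o(n)$. This covers exact equilibria without transfers. It also covers any bound $B$, however large, once $v\ge B$.

## 4 Related Work

### 4.1 Prices and Quotas for Submissions

Fox and Petchey (2010) proposed paying for submissions with credits earned by reviewing. Srinivasan and Morgenstern (2021) added a slot auction and peer prediction payments for reviewers. We use their model of authors. Recent economic analyses consider submission fees (Fourie, 2026), submission quotas (Lawford, 2026), and menus of review depth (Achim, 2026). We know of no earlier tight worst-case bound for allocating a shared review budget.

### 4.2 Eliciting Rankings from Authors

Su (2021) introduced truthful self-rankings as a way to improve review scores. The closest mechanism to ours is the sequential review of Zhang, Schoenebeck and Su (2023). It reviews an author's papers in her reported order and stops after poor results. Reviewing in ranked order and proving truthfulness by adjacent swaps are their ideas.

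They treat each author separately and evaluate the conference's gain by simulation. Here the authors compete for one budget. The random pilot, the quota (2) and the matching bounds are our additions.

### 4.3 Allocation without Money

When the agents' distributions are known, linking many decisions achieves asymptotic efficiency (Jackson and Sonnenschein, 2007; Balseiro et al., 2019; Gorokh et al., 2021). Yin et al. (2022) remove the prior for identically distributed agents. Dai, Blanchard and Jaillet (2025) remove it for heterogeneous agents, using audits that reveal the winner's private value, and extend this to certain imperfect audits. Theorem 2 shows that, in our setting, a Bernoulli draw from that value is not enough.

Kleine Buening et al. (2024) observed the obstacle behind O3 in strategic bandits: an agent who sometimes under-reports can simulate a different environment. Their positive results assume that agents never under-report. We allow such behaviour and determine its cost in our model.

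Two further ideas have precedents. Cole et al. (2013) withhold resources in place of payments. Cembrano et al. (2026) compensate agents for their best deviation when selecting items without money.

## 5 Discussion

**Paying for Reviews.** Theorem 1(a) holds for every utility that increases with the number of publications. A conference can therefore require reviewing work *per published paper* without disturbing truthfulness, provided each publication remains worth its charge. We do not analyse the incentives of reviewers.

**Miscalibrated Authors.** Authors tend to overestimate their chances (Rastogi et al., 2022). Errors that preserve the order of an author's papers affect neither her report nor our guarantee.

**Scale.** The additive term has not been optimized and exceeds $\mathrm{OPT}$ at realistic list lengths. The theorems identify the limiting constants. They do not establish good performance for authors with a handful of papers.

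**Scope.** Each paper has a single sponsoring author, who values her publications equally. Acceptance probabilities do not depend on which other papers are reviewed, so a fixed acceptance rate is outside the model. Theorem 2 does not restrict mechanisms with unlimited transfers.

## Appendix A: Table of Notation

| Symbol | Description |
|---|---|
| $K,\ n,\ P$ | Authors, papers per author, review slots |
| $h,\ w,\ P'$ | Pilot size per author, $n/h$, slots left after the pilot |
| $R,\ S$ | Yield curve and surplus |
| $H,\ G$ | Cumulative acceptances in the pilot and main lists |
| $Q,\ \widehat Q,\ X$ | Quota, estimated quota, slots needed for the quota |
| $I$ | An author's index |
| $B,\ \xi$ | Bound on transfers, slack in the equilibrium condition |

## Appendix B: Additional Results

### B.1 False Acceptances

A conference may care only about sound papers, while authors value every publication. Suppose review accepts a sound paper with probability $g$ and an unsound one with probability $f$, where $0<f<g\le1$. Papers are independently sound, with probabilities $\pi_{k,i}$ known to their author. Thus $\eta_{k,i}=f+(g-f)\pi_{k,i}$. Soundness itself is never observed.

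Let $\mathrm{OPT}_{\rm s}$ be the sum of the $P$ largest values of $g\pi_{k,i}$. This is the full-information optimum for sound publications.

**Theorem 3 (Sound Papers).** *Fix $0<f<g\le1$.*

*(a) There is a ranking mechanism with no transfers and no prior, depending on $f$, that satisfies Theorem 1(a). Under truthful rankings, its expected number of sound publications is at least $\frac34\mathrm{OPT}_{\rm s}-O\big(Kh/(g-f)\big)$.*

*(b) For every $\gamma>0$ there are $p>0$ and an even $K$ with the following property. For every $n$, with $P=Kn/2$, there is a prior, i.i.d. across authors, with $\mathbb E[\mathrm{OPT}_{\rm s}]\ge gpKn/2$. Under this prior, with all values equal to $v$, every $\xi$-equilibrium of every mechanism with transfers bounded by $B$ satisfies*

$$\mathbb E[\text{sound publications}]\le\big(\tfrac34+\gamma\big)\mathbb E[\mathrm{OPT}_{\rm s}]+K(\xi+B/v).$$

### B.2 A Sequence of Conferences

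We return to counting all publications. Suppose there are $n$ conferences, and each author has one paper at each. Its acceptance probability is drawn independently from a distribution $F_k$ that only she knows. She sees the draw when that conference opens, and the paper is reviewed then or never. The budget $P$ covers the whole sequence.

**Theorem 4 (Sequential Arrivals).** *In this model there is a mechanism with no transfers and no knowledge of the $F_k$, together with an honest strategy, with two properties.*

*(a) Whatever the others do, no deviation from the honest strategy gains an author more than $O(h)$ expected publications.*

*(b) Honest play yields at least $\frac89\mathbb E[\mathrm{OPT}]-O(Kh)$ expected publications.*

*The hidden constants are absolute. Theorem 2 also holds in this model.*

## Appendix C: Directions for Future Work

1. **Short lists.** What is the optimal additive term in Theorem 1?
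2. **Exact incentives over time.** Can Theorem 4 be achieved in exactly dominant strategies, with a separate budget for each conference?
3. **Strategic reviewers.** Does $8/9$ survive when reviewer effort must also be rewarded through publications?

## Appendix D: Proofs

We drop the author's subscript when it is clear. We use the inequalities of Hoeffding (1963) in the following form. The average of $m$ variables, each confined to an interval of length one, exceeds its expectation by more than $t$ with probability at most $e^{-2mt^2}$, and likewise falls below it. This holds for independent variables, for samples without replacement, and for martingale differences.

### Proof of Lemma 1

Number the papers in their true order and draw all outcomes in advance. For an integer $z\le n$, let $N(z)$ count the pilot papers among the first $z$. Let $A(z)$ count those pilot papers with $\delta=1$, and let $C(z)=\sum_{i\le z}\delta_i$. Each of

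$$|wN(z)-z|\le h,\qquad|wA(z)-C(z)|\le h,\qquad|C(z)-R(z)|\le h$$

fails with probability at most $2e^{-2h^3/n^2}\le2/n^2$. For the second inequality, condition on the outcomes. So all three hold for every $z$ with probability at least $1-6/n$.

If the $j$-th pilot paper has position $z$, then $N(z)=j$ and $A(z)=H(j)$. Since $R$ is 1-Lipschitz, $|wH(j)-R(wj)|\le3h$. The case $j=0$ is trivial.

The first $j$ main papers include all but at most $h$ of the first $j$ papers. Hence $G(j)\ge C(j)-h\ge R(j)-2h$. In the same way, $G(n-h)\ge C(n)-h\ge R(n)-2h$. ∎

### Proof of Lemma 2

Write $u=Q(\tau)$, $x=X(\tau)$ and $S=S(\tau)$, so that $R(x)=u$. We must show $S+\tau x-u\le u/8$. If $S=0$, then $u=x=0$. Assume $S>0$, so $u>0$. Let $z^*$ maximize $R(z)-\tau z$, and put $y^*=R(z^*)$.

*Case 1: $u\le y^*$.* Concavity gives $x\le z^*u/y^*$, so $\tau x\le u(1-S/y^*)$. Also $u\ge q(y^*,\tau z^*)$, which means $1/u-1/y^*\le1/(8S)$. Therefore

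$$S+\tau x-u\le S\Big(1-\frac u{y^*}\Big)=Su\Big(\frac1u-\frac1{y^*}\Big)\le\frac u8 .$$

*Case 2: $u>y^*$.* Let $z$ attain the maximum in (2) and put $y=R(z)$. Then $y>u>y^*$, so $z^*<x<z$. Define

$$\alpha=u-\tau x,\qquad\sigma=y-\tau z>0,\qquad D=y-u,\qquad s=\frac D{z-x}>0 .$$

The function $R(t)-\tau t$ is nonincreasing beyond $z^*$. Hence $\alpha\ge\sigma$ and $s\le\tau$.

Concavity gives $y^*\le u-s(x-z^*)$. It follows that

$$S=y^*-\tau z^*\le u-sx-(\tau-s)z^*\le u-sx .$$

We also have $\tau x=u-\alpha$, $(\tau-s)(z-x)=\alpha-\sigma$, and $\tau(z-x)=D+\alpha-\sigma$. Thus

$$S+\tau x-u\le(\tau-s)x=\frac{(u-\alpha)(\alpha-\sigma)}{D+\alpha-\sigma}.$$

The right side is at most $u/8$ exactly when $(7u/8-\alpha)(\alpha-\sigma)\le uD/8$.

The identity $1/u=1/y+1/(8\sigma)$ gives $\sigma>u/8$ and $D=u^2/(8\sigma-u)$. So the required inequality is

$$\Big(\frac{7u}8-\alpha\Big)\,(\alpha-\sigma)\,\Big(\sigma-\frac u8\Big)\le\frac{u^3}{64}.$$

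If the first factor is negative, this is immediate. Otherwise the three factors are nonnegative and sum to $3u/4$. By the AM–GM inequality, their product is at most $(u/4)^3$. ∎

### Proof of Lemma 3

Give the $j$-th main paper of author $\ell$ the *priority* $I_\ell(G_\ell(j-1))$. Priorities are nonincreasing along each list and depend only on that author's data. Order all main papers by decreasing priority, breaking ties by author and then by position. Step 3 reviews the first $P'$ papers in this order.

Let $(\tilde H,\tilde G)\ge(H,G)$ be two sets of data for author $k$. Let $x,\tilde x$ be her numbers of main reviews, and put $a=G(x)$ and $\tilde a=\tilde G(\tilde x)$.

Suppose $\tilde a<a$. Then $\tilde x<x$, because $\tilde G\ge G$. Also $\tilde a\le a-1\le G(x-1)$, so

$$\tilde I(\tilde a)\ge I(\tilde a)\ge I(G(x-1)).\tag{3}$$

The left side is the priority of her first unreviewed paper in the second run. The right side is the priority of her last reviewed paper in the first run.

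Both runs review $P'$ papers. So some paper of another author is reviewed in the second run but not in the first. That paper precedes the paper on the left of (3) and follows the paper on the right. Its own priority is unchanged, and ties between the two authors are broken in the same way in both runs. This contradicts (3).

Hence $\tilde a\ge a$. Her pilot publications satisfy $\tilde H(h)\ge H(h)$ as well. ∎

### Proof of Theorem 1

**(a)** Treat a withheld paper as a replacement of probability zero, and identify each replacement with the paper it replaces. The set of pilot papers has the same distribution under every report. Condition on this set and on all data of the other authors. The author's pilot and main lists then have independent outcomes.

Restoring a replaced paper raises one probability. The outcomes can be coupled so that neither cumulative count falls.

Next, suppose two adjacent papers in one list have probabilities $\eta<\eta'$, in that order. Swapping them leaves the distribution of the sum of their outcomes unchanged. When the sum is one, the swap makes the acceptance more likely to come first, since $\eta'(1-\eta)\ge\eta(1-\eta')$. So again there is a coupling under which the cumulative count does not fall anywhere.

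Finitely many such steps lead to the truthful lists. By Lemma 3, each step weakly increases her number of publications in the stochastic order.

**(b)** We first show that a typical author satisfies, for every $\tau\ge0$,

$$Q(\tau)-58h\le\widehat Q(\tau)\le Q(\tau)-2h.\tag{4}$$

For the upper bound, Lemma 1 and the Lipschitz property give $q(wH(j),\tau wj)\le Q(\tau)+24h$ for every $j$. For the lower bound, let $z$ attain $Q(\tau)$ and put $j=\lfloor z/w\rfloor$. Then $wj\le z$ and $wH(j)\ge R(z)-w-3h\ge R(z)-4h$. Hence $q(wH(j),\tau wj)\ge Q(\tau)-32h$. Subtracting $26h$ gives (4).

Now let $\tau\in[0,1]$ be the priority of the last paper reviewed. Let $x_k$ and $a_k$ be author $k$'s final numbers of main reviews and main acceptances. Fix a typical author.

*She nearly fills her quota.* If she has an unreviewed paper, then $I_k(a_k)\le\tau$. So $\widehat Q_k(\tau')<a_k+1$ for every $\tau'>\tau$. Continuity and (4) give

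$$a_k\ge Q_k(\tau)-58h-1.\tag{5}$$

If she has no unreviewed paper, then $a_k\ge R_k(n)-2h$, and (5) holds again.

*She uses few extra slots.* We claim that

$$\tau x_k\le\tau X_k(\tau)+1.\tag{6}$$

This is trivial if $\tau=0$ or $x_k=0$. Otherwise her last reviewed paper has priority at least $\tau$, so $G_k(x_k-1)+1\le\widehat Q_k(\tau)$. Lemma 1 and (4) give $R_k(x_k-1)\le Q_k(\tau)-1$. Thus $x_k-1<X_k(\tau)$, which proves (6).

Combining (5), (6) and Lemma 2,

$$a_k\ge\tfrac89\big(S_k(\tau)+\tau x_k\big)-(58h+2).$$

For an author who is not typical, this holds with $2n$ in place of $58h+2$, since $S_k(\tau)\le n$ and $\tau x_k\le n$.

Sum over authors, using $\sum_kx_k=P-Kh$ and (1). If $M$ authors are not typical, then

$$\sum_ka_k\ge\tfrac89\mathrm{OPT}-K(59h+2)-2nM .$$

By Lemma 1, $\mathbb E[M]\le6K/n$. The expected loss is therefore at most $K(59h+14)\le66Kh$. ∎

### Proof of Theorem 2

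Let $0<p\le1/4$ and $r=p/(1-p)$. Each author is independently steady or uneven, with equal probability. A steady author's papers all have probability $2p$. An uneven author's papers independently have probability $1$ with chance $r$, and probability $p$ otherwise. Note that $r+(1-r)p=2p$.

*The benchmark.* The fractions of all $Kn$ papers that are steady and that are sure have means $1/2$ and $r/2$. Each is an average of $K$ independent variables in $[0,1]$. So each converges in probability as $K\to\infty$, uniformly in $n$. Reviewing sure papers first and then steady ones shows that

$$\frac{\mathbb E[\mathrm{OPT}]}{Kn}\ge\frac r2+2p\cdot\frac{1-r}2-o(1)\ge p\Big(\frac32-p\Big)-o(1).$$

Fix an even $K$ for which $\mathbb E[\mathrm{OPT}]\ge p(3/2-2p)Kn$. This is at least $pKn$.

*Incentives.* Fix a $\xi$-equilibrium. Let $a_k^{\rm st}$ and $x_k^{\rm st}$ be author $k$'s expected publications and reviews, given that she is steady. Define $a_k^{\rm un}$ and $x_k^{\rm un}$ in the same way.

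When uneven, she can ignore her probabilities and follow her steady strategy. Given only that she is uneven, her outcomes are i.i.d. $\mathrm{Bernoulli}(2p)$ and independent of the other authors. The whole interaction then has the same distribution as when she is steady.

She is uneven with probability $1/2$. So her expected utility when steady exceeds her expected utility when uneven by at most $2\xi v$. Her expected charges differ by at most $2B$. Therefore

$$a_k^{\rm st}-a_k^{\rm un}\le\Delta,\qquad\text{where }\Delta=2(\xi+B/v).\tag{7}$$

*Capacity.* A paper is selected for review before its outcome is seen. So expected publications are at most the expected sum of the reviewed papers' probabilities. This gives

$$a_k^{\rm st}\le2p\,x_k^{\rm st},\qquad a_k^{\rm un}\le p\,x_k^{\rm un}+(1-p)rn=p\,x_k^{\rm un}+pn .$$

The slot budget implies $\sum_k(x_k^{\rm st}+x_k^{\rm un})\le2P=Kn$. Hence

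$$\sum_k\big(\tfrac12a_k^{\rm st}+a_k^{\rm un}\big)\le2pKn .$$

By this and (7), the expected number of publications is

$$\sum_k\frac{a_k^{\rm st}+a_k^{\rm un}}2=\frac23\sum_k\Big(\frac{a_k^{\rm st}}2+a_k^{\rm un}\Big)+\frac16\sum_k\big(a_k^{\rm st}-a_k^{\rm un}\big)\le\frac43pKn+\frac{K\Delta}6 .$$

Choosing $p$ so that $(4/3)/(3/2-2p)\le8/9+\gamma$ completes the proof. ∎

### Proof of Theorem 3

**(a)** Reviewing a paper yields a sound publication with probability $\frac g{g-f}(\eta-f)$. In this proof, $R$ and $S$ are built from the *net values* $\eta-f\in[0,1]$. Inequality (1) holds for net values too.

The quota now counts slots. Define

$$\psi(y,z,\tau)=\frac{3z(y-\tau z)}{4y-3\tau z}\quad\text{if }y>\tau z,$$

and $\psi=0$ otherwise. This function is nondecreasing in $y$, continuous and nonincreasing in $\tau$, and at most $3z/4$. Put

$$\hat y_j=w\big(H(j)-fj\big)-3h,\qquad\widehat X(\tau)=\max_{0\le j\le h}\psi(\hat y_j,wj,\tau).$$

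Run Mechanism 1 with a different index. An author who has used $x$ main slots has index $I(x)=\sup\{\tau>0:\widehat X(\tau)\ge x+1\}$, or zero if the set is empty.

*Truthfulness.* Suppose better data gave an author $\tilde x<x$ slots. Then $\tilde I(\tilde x)\ge I(x-1)$, which leads to the same contradiction as (3). So better data give her at least as many slots, and hence at least as many publications. The proof of Theorem 1(a) applies unchanged.

*The quota inequality.* Fix a typical author and a price $\tau$. Lemma 1 gives

$$R(wj)-6h\le\hat y_j\le R(wj).$$

Let $L(x)=R(x)-\frac34\tau x$, write $S=S(\tau)$, and let $z^*$ maximize $R(z)-\tau z$. The function $L$ is concave, is nondecreasing on $[0,z^*]$, and satisfies $L(z^*)\ge S$. We claim that

$$L\big(\widehat X(\tau)\big)\ge\tfrac34(S-7h).\tag{8}$$

First suppose $\widehat X(\tau)\le z^*$. Put $j=\lfloor z^*/w\rfloor$ and $z=wj$. Then $\hat y_j-\tau z\ge S-7h$. If $\hat y_j\le\tau z$, then (8) follows from $L(\widehat X(\tau))\ge0$. Otherwise let $x_0=\psi(\hat y_j,z,\tau)\le\widehat X(\tau)$. By concavity of $R$,

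$$L\big(\widehat X(\tau)\big)\ge L(x_0)\ge\Big(\frac{\hat y_j}z-\frac34\tau\Big)x_0=\frac34(\hat y_j-\tau z),$$

which gives (8).

Now suppose $\widehat X(\tau)>z^*$. Let $z=wj$ attain the maximum defining $\widehat X(\tau)$. Put

$$y=R(z),\qquad\sigma=y-\tau z>0,\qquad\theta=\frac{3\sigma}{y+3\sigma}.$$

Then $z^*<\widehat X(\tau)\le\psi(y,z,\tau)=\theta z<z$. Since $L$ is concave, it suffices to show $L(\theta z)\ge\frac34S$.

The line from $(0,S)$ to $(z,y)$ has slope at most $\tau$, because $\sigma\le S$. So it lies on or below $R$ at $z^*$, and hence on all of $[z^*,z]$. Thus $R(\theta z)\ge(1-\theta)S+\theta y$, and

$$L(\theta z)-\tfrac34S\ge\big(\tfrac14-\theta\big)S+\tfrac34\sigma .$$

This is nonnegative if $\theta\le1/4$. Otherwise use $S\le y$ and $3\sigma=\theta y/(1-\theta)$ to bound it below by $y(1-2\theta)^2/(4(1-\theta))\ge0$. This proves (8).

*Summation.* Let $\tau$ be the priority of the last paper reviewed. The definition of the index gives $\tau x_k\le\tau\widehat X_k(\tau)$. It also gives $x_k\ge\widehat X_k(\tau)-1$, unless $x_k=n-h$. In either case $x_k\ge\widehat X_k(\tau)-h$, so $L(x_k)\ge L(\widehat X_k(\tau))-h$.

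Her reviewed main papers have net value at least $R_k(x_k)-h$. By (8), for a typical author this is at least

$$\tfrac34\big(S_k(\tau)+\tau x_k\big)-8h .$$

Sum over authors and account for those who are not typical, as in Theorem 1(b). The expected net value reviewed is at least $3/4$ of its optimum, less $O(Kh)$. The main papers are selected using the pilot alone, so multiplying by $g/(g-f)$ gives the claim.

**(b)** Let $0<p\le\min(f,1/2)$. Authors are again steady or uneven with equal probability. A steady author has $\pi=p$ for every paper. An uneven author independently has $\pi=1$ with chance $p$, and $\pi=0$ otherwise. As in Theorem 2, a large even $K$ gives $\mathbb E[\mathrm{OPT}_{\rm s}]\ge gp(1-p)Kn$.

Given only its author's kind, each paper is independently accepted with probability $\bar\eta=f+(g-f)p$. So (7) holds. We also have

$$a_k^{\rm st}\le\bar\eta\,x_k^{\rm st},\qquad a_k^{\rm un}\le f\,x_k^{\rm un}+pn .$$

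Since $\bar\eta\ge f$, the second inequality and (7) imply $x_k^{\rm un}\ge a_k^{\rm st}/\bar\eta-(\Delta+pn)/f$. The slot budget now gives

$$\sum_k\frac{a_k^{\rm st}}{\bar\eta}\le\frac{Kn}2+\frac{K(\Delta+pn)}{2f}.$$

Given all the authors' information and all review outcomes, an accepted steady paper is sound with probability $gp/\bar\eta$. An uneven author has at most $gpn$ expected sound publications. So the expected number of sound publications is at most

$$\frac12\sum_k\Big(\frac{gp\,a_k^{\rm st}}{\bar\eta}+gpn\Big)\le gpKn\Big(\frac34+\frac p{4f}\Big)+\frac{K\Delta}4 .$$

Taking $p$ small enough proves the claim. ∎

### Proof of Theorem 4

Let $R_k(z)=n\int_0^{z/n}F_k^{-1}(1-t)\,dt$, where $F_k^{-1}$ is the quantile function. This curve is concave, nondecreasing and 1-Lipschitz, with $R_k(0)=0$. Its surplus is $S_k(\tau)=n\,\mathbb E(\eta-\tau)^+$.

*The mechanism.* Before the first conference, the authors simultaneously declare curves with these four properties. Compute $Q_k$ and $X_k$ from the declared curves by (2).

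Each $X_k$ is nonincreasing, with $X_k(1)=0$. It is also continuous: $Q_k$ is continuous and at most $8/9$ of the curve's maximum, and a nonzero curve is strictly increasing until it reaches that maximum.

Let $\tau$ be the least price with $\sum_kX_k(\tau)\le P'$. Equality holds unless $\tau=0$. Put $u_k=Q_k(\tau)$ and $x_k=X_k(\tau)$. Let $(z_k,y_k)$ be a point on the declared curve that attains $u_k$.

At the first $h$ conferences, every request for review is granted. Suppose author $k$ makes $N$ requests there and obtains $A$ acceptances. She *passes* if

$$wN\le z_k+h\qquad\text{and}\qquad wA\ge y_k-h .$$

If she fails, she receives no more reviews. If she passes, her later requests are granted until she has used $\lfloor x_k\rfloor$ further slots or obtained $\lfloor u_k\rfloor$ further acceptances. All accepted papers are published. At most $P$ slots are used.

*Honest play.* An honest author declares $R_k$. At the first $h$ conferences, she requests a review when her paper is in the top $z_k/n$ fraction of $F_k$, randomizing at ties. Afterwards she uses the fraction $x_k/n$.

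By Hoeffding's inequality, she passes with probability at least $1-2/n^2$. Without the caps, her later requests $N'$ and acceptances $A'$ would be binomial, with means $(1-h/n)x_k$ and $(1-h/n)u_k$. With the caps she obtains at least

$$A'-\big(A'-\lfloor u_k\rfloor\big)^+-\big(N'-\lfloor x_k\rfloor\big)^+$$

acceptances. Each subtracted term has expectation at most $1+\sqrt n/2$. So she expects at least $u_k-O(h)$ publications, whatever the others declare.

When all authors are honest, Lemma 2 and the expectation of (1) give

$$\sum_ku_k\ge\frac89\Big(\sum_kS_k(\tau)+\tau P'\Big)\ge\frac89\,\mathbb E[\mathrm{OPT}]-Kh .$$

This proves (b).

*Deviations.* Fix the others' declarations. Let $\tau,u,x$ result from author $k$'s honest declaration, and let $\tau',u',x',z',y'$ result from another one. Write $R$, $S$ and $Q$ for her true functions.

For every $z\in[0,n]$, the curve $R$ has a supergradient $s\in[0,1]$ at $z$, and $S(s)=R(z)-sz$. Under any strategy, each conference adds a term in $[-s,1-s]$ to

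$$\text{acceptances}-s\cdot\text{reviews},$$

and this term has conditional mean at most $S(s)/n$. We use this twice.

First take $z=x'$. Her expected acceptances after the first $h$ conferences are at most $S(s)+sx'=R(x')$.

Next take $z=z'$. With probability at least $1-n^{-2}$, we have $w(A-sN)\le R(z')-sz'+h$. On this event, passing requires $y'\le R(z')+3h$. So a declaration with $y'>R(z')+3h$ earns at most $h+1$ expected publications.

It remains to consider $y'\le R(z')+3h$.

- If $\tau'\ge\tau$, then $u'=q(y',\tau'z')\le Q(\tau')+24h\le u+24h$.
- If $\tau'<\tau$, then $\tau>0$, so the demands at $\tau$ under her honest declaration sum to $P'$. The others demand at least as much at $\tau'$. Hence $x'\le x$ and $R(x')\le u$.

In every case she expects at most $u+25h$ publications, including those at the first $h$ conferences. This proves (a).

Finally, both kinds of author in the proof of Theorem 2 have i.i.d. probabilities, and that proof makes no use of when papers arrive. It therefore applies to this model. ∎
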